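# Label-Private Lasso at the Noise Level: A Multiscale ISTA Framework with Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

When the responses of a sparse linear model are privatized once on the client side, existing error bounds grow with the range of the labels, however small the regression noise is. We show that this dependence can be removed. Each user releases one $\varepsilon$-locally private bit, and the server runs ISTA on labels that it decodes from these bits at successively finer scales. On fixed designs with restricted curvature and bounded leverage, the iterates converge geometrically to an $\ell_2$ error of order $\sigma\sqrt{s\log(ep/s)/(n\varepsilon^2)}$, plus an exponentially small remainder. Here $\sigma$ is the scale of the symmetric noise, which need not have a mean. We also determine the minimax sample complexity. For signals of size at most $r$, accuracy $\alpha$ requires $n\varepsilon^2$ of order $(1+\sigma^2/\alpha^2)\,s\log(ep/s)+s\log(r/\alpha)$, even with sequential interaction, and a one-shot protocol with an exhaustive decoder attains this order. Finally, the ISTA procedure is optimal among one-shot protocols that must serve a range of noise levels.

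**Keywords:** Sparse Linear Regression; Label Privacy; Local Differential Privacy; ISTA; Finite-Iteration Guarantees; Minimax Rates

## 1 Introduction

The Lasso (Tibshirani, 1996) estimates an $s$-sparse vector $\beta^*\in\mathbb R^p$ from $n\ll p$ observations $y=X\beta^*+w$. Under a restricted eigenvalue (RE) condition its error is of order $\sigma\sqrt{s\log p/n}$, where $\sigma$ is the noise level (Bickel et al., 2009). The size of the signal does not enter this bound. The estimator can be computed with the Iterative Shrinkage-Thresholding Algorithm, or ISTA (Beck and Teboulle, 2009).

In many applications the features are public, while each response is sensitive and must be randomized before it leaves its owner. This is *label local differential privacy* (label LDP). Zhang and Pun (2026, Theorem 10) clip the labels at $B$, add Gaussian noise once, and run ISTA with projection onto a ball of radius $R$. When no label is clipped, they prove that with high probability

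$$
\|\beta^{(k)}-\beta^*\|_2\lesssim E+\sqrt{\frac{L}{\phi_{\rm opt}k}}\,(E+R),\qquad
E=\frac1{\phi_0}\Big(\sigma+\frac{B\sqrt{\log(1.25/\delta)}}{\varepsilon}\Big)\sqrt{\frac{s\log p}{n}}. \tag{1}
$$

Here $(\varepsilon,\delta)$ is the privacy budget, $\phi_0$ is the RE constant, $1/L$ is the stepsize, and $\phi_{\rm opt}$ is a curvature constant assumed along the path of the iterates. The bound $B$ has to cover the whole signal $X\beta^*$, so (1) hardly improves as $\sigma\to0$.

### 1.1 Label Privacy and Related Works

Write $\ell=s\log(ep/s)$, and let $r$ bound the root mean square of $X\beta^*$. Table 1 compares the values of $n\varepsilon^2$ at which $\ell_2$ accuracy $\alpha$ is reached.

**Table 1:** Order of $n\varepsilon^2$ for accuracy $\alpha\le r/48$, with design constants suppressed. The third row assumes $\log\log(r/\alpha)\lesssim\ell$.

| Reference | Privacy | Order of $n\varepsilon^2$ | Solver |
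|---|---|---|---|
| Wang and Xu (2021) | $(\varepsilon,\delta)$, one-shot | $(B/\alpha)^2\,s\log p\,\log(1/\delta)$ | Hard thresholding |
| Zhang and Pun (2026) | $(\varepsilon,\delta)$, one-shot | $(B/\alpha)^2\,s\log p\,\log(1/\delta)$ | ISTA, residual $k^{-1/2}$ |
| Corollary 9 | Pure, one-shot | $\ell\{\sigma^2/\alpha^2+\log(r/\alpha)\}$ | ISTA, geometric residual |
| Theorem 11 | Pure, one-shot | $\ell(1+\sigma^2/\alpha^2)+s\log(r/\alpha)$ | Exhaustive search |
| Theorem 13 (lower bound) | Pure, sequentially interactive | $\ell(1+\sigma^2/\alpha^2)+s\log(r/\alpha)$ | Any |

*Label-private regression* with a fixed design appears in Duchi et al. (2013), who add Laplace noise to the responses in low dimension. Wang and Xu (2021) treat the sparse case. Their work and that of Zhang and Pun (2026) are the closest to ours. Other studies concern the design of label randomizers (Ghazi et al., 2023), nonparametric rates (Zhao et al., 2025), and convex optimization with finitely many labels (Chua et al., 2026). If the features are private too, polynomial dependence on $p$ is unavoidable (Zhu et al., 2024).

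*Periodic encodings* are an established way to reduce dependence on the range of a signal. They are used for private Gaussian mean estimation by Joseph et al. (2019) and under communication constraints by Cai and Wei (2024). Miao (2026) and Lau and Scarlett (2026) obtain optimal non-adaptive one-bit estimators of a scalar mean. Miao stresses that the decoder can adapt although the queries cannot, and we follow this principle. In quantization, Boufounos (2011, 2012) obtains exponential error decay from periodic quantizers and decodes them hierarchically. Baraniuk et al. (2017) obtain such decay for sparse signals with adaptive thresholds. These quantization results use random measurement vectors and impose no privacy constraint.

*Several other ingredients are borrowed.* Our randomizers combine Fourier features (Rahimi and Recht, 2007) with a random projection, in the spirit of the vector mechanism of Duchi et al. (2018). The decoded score resembles the sine score of Andrews (1974). Geometric convergence of ISTA to statistical precision, and the use of decreasing penalties, are known without privacy (Agarwal et al., 2012; Xiao and Zhang, 2013). The sharp logarithm $\log(ep/s)$ for the Lasso is due to Bellec et al. (2018).

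### 1.2 Research Gap and Contributions

It is not clear from (1) whether the factor $B$ is a cost of one-shot privacy or of the particular mechanism. An interactive server could ask users for residuals, which shrink as its estimate improves. A one-shot user cannot know her residual. Scalar localization does not apply directly either, because every user has a different mean and contributes a single noisy report.

We resolve this question with three results.

1. **A noise-level bound for ISTA** (Theorem 7 and Corollary 8). We replace $B\sqrt{\log(1.25/\delta)}$ in (1) by $\sigma$, up to an exponentially small remainder. Privacy becomes pure, the residual becomes geometric, and neither path curvature nor bounded labels are assumed. The main device is a single bit whose scales can be revealed one after another, each with fresh noise (Lemma 5). The sample is never split, so conditions are needed only on the full design.
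2. **The minimax sample complexity** (Theorems 11 and 13). For designs with bounded constants, the bounds match jointly in $n,p,s,\varepsilon,\sigma,r$ and $\alpha$.
3. **The cost of an unknown noise level** (Corollary 9 and Theorem 15). For one-shot protocols, the sample costs of well-separated noise levels add up, and ISTA attains their sum.

Section 2 fixes the setting. Section 3 gives the algorithms and upper bounds, Section 4 the lower bounds, and Section 5 the consequences for standard designs. Section 6 concludes.

## 2 Preliminaries

Throughout, $0<\varepsilon\le1$ and

$$\theta=\tanh(\varepsilon/2)\in[\varepsilon/3,\,1/2],\qquad a=1/400,\qquad \ell=s\log(ep/s).$$

For $u,u'\in\mathbb R^n$, put $\langle u,u'\rangle_n=n^{-1}\sum_iu_iu_i'$ and $\|u\|_n^2=\langle u,u\rangle_n$. The rows of $X$ are $x_i$ and its columns are $X_j$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

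### 2.1 Label Privacy: Definitions and Preliminary Results

**Definition 1 (Label LDP).** The design $X$ and a random seed independent of the data are public. User $i$ draws one report, with values in a standard Borel space, from a kernel $Q_i(\cdot\mid y_i)$. The protocol is *$\varepsilon$-label-LDP* if $Q_i(A\mid y)\le e^\varepsilon Q_i(A\mid y')$ for all measurable $A$ and all $y,y'\in\mathbb R$. It is *one-shot* if $Q_i$ depends only on $X$ and the seed. It is *sequentially interactive* if $Q_i$ may also depend on earlier reports.

**Proposition 1 (Randomized response; Warner, 1965).** *For any $f:\mathbb R\to[-1,1]$, a bit $b\in\{-1,1\}$ with $\mathbb E[b\mid y]=\theta f(y)$ is an $\varepsilon$-label-LDP report.*

Indeed, every likelihood ratio is at most $(1+\theta)/(1-\theta)=e^\varepsilon$. The lower bounds use two standard facts.

**Proposition 2 (Information inequalities).**

*(i) (Duchi et al., 2018, Theorem 1.) If $Q$ is an $\varepsilon$-private kernel, then $\mathrm{KL}(QP\,\|\,QP')\le4(e^\varepsilon-1)^2\,\mathrm{TV}(P,P')^2$ for all input laws $P,P'$.*

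*(ii) (Fano.) Suppose a test identifies each of $M\ge16$ laws $P_1,\dots,P_M$ with probability at least $3/4$. Then, for every law $P_0$,*

$$\frac1M\sum_{m=1}^M\mathrm{KL}(P_m\|P_0)\ge\frac34\log M-\log2\ge\frac12\log M .$$

### 2.2 Sparse Linear Regression and Lasso

The design is deterministic, $y=X\beta^*+w$, and

$$\beta^*\in\Theta=\{\beta\in\mathbb R^p:\ \|\beta\|_0\le s,\ \|X\beta\|_n\le r\}.$$

**Definition 2 (Noise level).** The noise has *level* $\sigma\ge0$ if the $w_i$ are independent and symmetric, and $\Pr(|w_i|>x)\le\sigma/x$ for all $x>0$.

This covers $\mathcal N(0,\sigma^2)$ noise and Cauchy noise of scale $\sigma$. The $w_i$ need not share a law. Integrating the tail gives

$$\mathbb E\min\{4,w_i^2/\tau^2\}\le4\sigma/\tau\qquad(\tau>0). \tag{2}$$

**Definition 3 (Regular design).** For $\phi>0$, define the norm

$$N(v)=\max\Big\{\|Xv\|_n,\ \tfrac14\sqrt{\phi/s}\,\|v\|_1\Big\}.$$

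For $\kappa\ge1$, the design is *$(\phi,\kappa)$-regular* if

- **(D1)** $\|X_j\|_n\le1$ for all $j$;
- **(D2)** $\|Xv\|_n^2\ge\phi\|v\|_2^2$ whenever $\|v\|_1\le4\sqrt s\,\|v\|_2$;
- **(D3)** $\|(|Xv|-\kappa)_+\|_n\le a$ whenever $N(v)\le1$, with the operations taken coordinatewise.

Condition (D2) is the strong RE condition of Bellec et al. (2018). Remark 1 treats the ordinary RE condition used in (1). Condition (D3) defines a leverage parameter and excludes no design, since it always holds with $\kappa=\min\{\sqrt n,\ 4\sqrt{s/\phi}\,\max_{i,j}|x_{ij}|\}$. For sub-Gaussian designs, $\kappa$ is a constant (Proposition 16).

Under (D1) and (D2) we have $\phi\le1$. Considering vectors inside and outside the cone of (D2) gives

$$\sqrt\phi\,\|v\|_2\le N(v)\ \text{ for all }v,\qquad N(v)=\|Xv\|_n\ \text{ if }\|v\|_0\le2s. \tag{3}$$

One maximal inequality controls all the stochastic terms in the ISTA analysis.

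**Lemma 3 (Maximal inequality).** *Assume (D1) and (D2). Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\|\xi_i\|_{\psi_2}\le\nu$. Let $\Phi:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\Phi(0)=0$. For $H\ge\ell/\phi$, with probability at least $1-2e^{-H}$,*

$$\sup_{N(v)\le1}\Big|\frac1n\sum_i\xi_i\Phi(\langle x_i,v\rangle)\Big|\le C\nu\sqrt{H/n}.$$

*Proof.* Let $g\in\mathbb R^p$ be a centered Gaussian vector whose coordinates have variance at most one, and put $z=\sqrt{2\log(ep/s)}$. We have

$$\langle g,v\rangle\le z\|v\|_1+\|(|g|-z)_+\|_2\|v\|_2,\qquad \mathbb E(|g_j|-z)_+^2\le e^{-z^2/2}\le s/p.$$

Consequently,

$$\mathbb E\sup\big\{\langle g,v\rangle:\ \|v\|_1\le4\sqrt{s/\phi},\ \|v\|_2\le\phi^{-1/2}\big\}\le7\sqrt{\ell/\phi}. \tag{4}$$

By (D1), (3) and (4), the set $\mathcal T=\{Xv/\sqrt n:N(v)\le1\}$ has Gaussian width $w(\mathcal T)\le7\sqrt{\ell/\phi}$. It contains $0$ and has radius at most one.

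We use Talagrand's comparison inequality (Vershynin, 2018, Section 8.6). If $Y_0=0$ and $\|Y_t-Y_{t'}\|_{\psi_2}\le M\|t-t'\|_2$ on $\mathcal T$, then $\sup_{\mathcal T}|Y_t|\le CM\{w(\mathcal T)+u\operatorname{rad}(\mathcal T)\}$ with probability at least $1-2e^{-u^2}$. The process $Y_t=n^{-1}\sum_i\xi_i\Phi(\sqrt n\,t_i)$ qualifies with $M=C\nu/\sqrt n$. Take $u=\sqrt H$. ∎

#### 2.2.1 The ISTA framework

Given labels $\tilde y$, let $F(\beta)=\frac12\|X\beta-\tilde y\|_n^2+\lambda\|\beta\|_1$. Fix $L\ge\lambda_{\max}(X^\top X/n)$, and let $\mathcal S(\cdot,\tau)$ denote coordinatewise soft-thresholding at $\tau$. ISTA iterates

$$\beta^{(k+1)}=\mathcal S\Big(\beta^{(k)}-\frac1{Ln}X^\top(X\beta^{(k)}-\tilde y),\ \frac\lambda L\Big). \tag{5}$$

**Lemma 4 (ISTA against any comparator).** *For every $\beta\in\mathbb R^p$ and $K\ge1$,*

$$F(\beta^{(K)})-F(\beta)\le\frac L{2K}\|\beta^{(0)}-\beta\|_2^2.$$

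*Proof.* Lemma 2.3 of Beck and Teboulle (2009) gives

$$F(\beta^{(k+1)})-F(\beta)\le\frac L2\big(\|\beta^{(k)}-\beta\|_2^2-\|\beta^{(k+1)}-\beta\|_2^2\big).$$

The choice $\beta=\beta^{(k)}$ shows that the objective values do not increase. Now sum over $k<K$. ∎

We will compare the iterates with $\beta^*$ itself. This is why no curvature around the Lasso minimizer is needed.

## 3 Algorithms and Theories

We give two one-shot procedures, each using one bit per user. The first is decoded by ISTA. The second is decoded by exhaustive search and attains the minimax sample complexity.

### 3.1 Multiscale Label Locally Differentially Private ISTA

Write $\mathbf e(x)=(\cos x,\sin x)$ and $\mathbf e^\perp(x)=(-\sin x,\cos x)$, so that

$$\langle\mathbf e(y/\tau),\mathbf e^\perp(f/\tau)\rangle=\sin\big((y-f)/\tau\big).$$

A noisy copy of $\mathbf e(y/\tau)$ therefore lets the server estimate the residual $y-f$ for a fitted value $f$ chosen later, provided that the residual is small relative to $\tau$. The noise in this estimate is proportional to $\tau$. Algorithm 1 stores $T$ such scales in one bit.

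A known bound $B\ge\|X\beta^*\|_\infty$ can be supplied, but $B=\infty$ is allowed. We assume $B\ge r$, since otherwise $r$ can be replaced by $B$.

---

**Algorithm 1: Multiscale Label-LDP ISTA (One Bit Released Once)**

**Input:** $X,\varepsilon,s,\phi,r,B,L$, and widths $h_1\ge\dots\ge h_T>0$.

**Parameters:** $\rho_t=2^{-t}r$, $\ V=\sum_{t=1}^Th_t^2/\rho_t^2$, $\ K=\lceil16L/\phi\rceil$, and

$$q_t=\frac{h_t^2}{\rho_t^2V},\qquad\tau_t=\frac{h_t}{a^2},\qquad\nu_t=\frac{\tau_t}{a\theta\sqrt{q_t}}=\frac{\rho_t\sqrt V}{a^3\theta},\qquad\lambda_t=\frac{\rho_t}8\sqrt{\frac\phi s}.$$

**Public seed:** independent vectors $G_{it}\sim\mathcal N(0,I_2)$ for $i\le n$ and $t\le T$.

**Client side:** user $i$ releases $b_i\in\{-1,1\}$ with conditional mean

$$\theta\sin\Big(a\sum_{t=1}^T\sqrt{q_t}\,\langle G_{it},\mathbf e(y_i/\tau_t)\rangle\Big).$$

**Server side:** set $Z_{it}=b_iG_{it}$ and $\widehat\beta_0=0$. For $t=1,\dots,T$:

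1. Let $f_i$ be $\langle x_i,\widehat\beta_{t-1}\rangle$ clipped to $[-B,B]$.
2. Decode the labels $\tilde y_i=f_i+\nu_t\langle Z_{it},\mathbf e^\perp(f_i/\tau_t)\rangle$.
3. Run $K$ steps of (5) from $\widehat\beta_{t-1}$, with labels $\tilde y$ and penalty $\lambda_t$.
4. Let $\widehat\beta_t$ be the projection of the result onto the $\ell_2$ ball with center $\widehat\beta_{t-1}$ and radius $3\rho_t/\sqrt\phi$.

**Output:** $\widehat\beta_T$.

---

The algorithm is one-shot, and it is $\varepsilon$-label-LDP by Proposition 1.

#### 3.1.1 Main Upper Bound

Every stage reuses the same bits, so the current estimate is not independent of the next decoded labels. The first lemma shows that conditioning on earlier scales only multiplies the signal by a gain that is close to one in mean square. We drop the user index.

**Lemma 5 (Revealing one scale at a time).** *Condition on the label $y$, and fix $t\le T$.*

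*(i) Given $Z_1,\dots,Z_{t-1}$, the density of $Z_t$ is at most three times the $\mathcal N(0,I_2)$ density.*

*(ii) There is a scalar function $A_t$ of $(y,Z_1,\dots,Z_{t-1})$ such that*

$$\mathbb E[Z_t\mid y,Z_1,\dots,Z_{t-1}]=a\theta\sqrt{q_t}\,A_t\,\mathbf e(y/\tau_t).$$

*(iii) The law of $A_t$ does not depend on $y$. Moreover, $|A_t|\le2$ and $\mathbb E(A_t-1)^2\le16a^2$.*

*Proof.* Put

$$R_t=\sum_{k\le t}\sqrt{q_k}\,\langle Z_k,\mathbf e(y/\tau_k)\rangle,\qquad\gamma_t=\exp\Big(-\frac{a^2}2\sum_{k>t}q_k\Big).$$

The sine is odd and the Gaussian law is symmetric. Summing over the two values of $b$ therefore shows that $(Z_1,\dots,Z_T)$ has density $1+\theta\sin(aR_T)$ relative to the standard Gaussian law.

For $g\sim\mathcal N(0,1)$,

$$\mathbb E\sin(x+zg)=e^{-z^2/2}\sin x,\qquad\mathbb E[g\sin(x+zg)]=ze^{-z^2/2}\cos x.$$

By the first identity, $(Z_1,\dots,Z_t)$ has relative density $1+\theta\gamma_t\sin(aR_t)$. The conditional relative density of $Z_t$ is thus

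$$\frac{1+\theta\gamma_t\sin(aR_t)}{1+\theta\gamma_{t-1}\sin(aR_{t-1})}\le\frac{1+\theta}{1-\theta}\le3,$$

which proves (i). This density does not involve the component of $Z_t$ orthogonal to $\mathbf e(y/\tau_t)$. The second identity then gives (ii), with

$$A_t=\frac{\gamma_{t-1}\cos(aR_{t-1})}{1+\theta\gamma_{t-1}\sin(aR_{t-1})}.$$

Clearly $|A_t|\le2$. The variable $R_{t-1}$ has density $1+\theta\gamma_{t-1}\sin(ax)$ relative to $\mathcal N(0,\sum_{k<t}q_k)$. This law is free of $y$, and $\mathbb ER_{t-1}^2\le1$ because the perturbation is odd. Finally, $1-\gamma_{t-1}\le a^2/2$ and $1-\cos x\le|x|$ give

$$|A_t-1|\le a^2+3a|R_{t-1}|.$$

This proves (iii). ∎

The second lemma is a version of the basic Lasso inequality. It allows biased labels and inexact optimization.

**Lemma 6 (Approximate Lasso solutions).** *Assume (D2). Let $\rho>0$ and $\lambda=(\rho/8)\sqrt{\phi/s}$. Suppose that*

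$$|\langle\tilde y-X\beta^*,Xv\rangle_n|\le\frac\rho8N(v)\quad\text{for all }v. \tag{6}$$

*If $F(\beta)\le F(\beta^*)+\rho^2/8$, then $N(\beta-\beta^*)\le\rho$.*

*Proof.* Let $\Delta=\beta-\beta^*$, $N=N(\Delta)$ and $S=\operatorname{supp}\beta^*$. We have $\|\beta\|_1-\|\beta^*\|_1\ge\|\Delta\|_1-2\|\Delta_S\|_1$. By (3), $\|\Delta_S\|_1\le\sqrt{s/\phi}\,N$. Expanding the square in $F$ yields

$$\tfrac12\|X\Delta\|_n^2+\lambda\|\Delta\|_1\le\tfrac38\rho N+\tfrac18\rho^2.$$

If $N=\|X\Delta\|_n$, this implies $(4N+\rho)(N-\rho)\le0$. Otherwise $\lambda\|\Delta\|_1=\rho N/2$, and it implies $\rho N\le\rho^2$. In both cases $N\le\rho$. ∎

We can now state the main theorem. The error bound halves at every stage whose width exceeds the noise level, and later stages cost at most a constant factor.

**Theorem 7 (High-probability $\ell_2$ error for Algorithm 1).** *There is a universal constant $C_0$ with the following property. Let $X$ be $(\phi,\kappa)$-regular, let $\beta^*\in\Theta$ satisfy $\|X\beta^*\|_\infty\le B$, and let the noise have level $\sigma$. Fix $H\ge\ell/\phi$. Suppose that $h_t\ge\min\{\kappa\rho_t,B\}$ for all $t$, and that*

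$$n\varepsilon^2\ge C_0H\sum_{t=1}^T\frac{h_t^2}{\rho_t^2}. \tag{7}$$

*Then, with probability at least $1-6Te^{-H}$, the following holds for $t=0$ and for every $t\le T$ with $h_t\ge\sigma$:*

$$\sqrt\phi\,\|\widehat\beta_t-\beta^*\|_2\le N(\widehat\beta_t-\beta^*)\le2^{-t}r,\qquad\|\widehat\beta_T-\beta^*\|_2\le\frac{4\cdot2^{-t}r}{\sqrt\phi}. \tag{8}$$

*The estimate $\widehat\beta_t$ is obtained after $t\lceil16L/\phi\rceil$ ISTA iterations.*

*Proof.* We prove $N(\widehat\beta_t-\beta^*)\le\rho_t$ by induction. It holds for $t=0$ by (3). The stages with $h_t\ge\sigma$ form an initial segment. Fix one of them, and drop the index $t$ from $\rho_t,h_t,\tau_t,\nu_t$.

*Decomposition of the labels.* Let $\mathcal F$ be generated by $w$ and $\{Z_{ik}:i\le n,\ k<t\}$. The server uses the bits and the seed only through the vectors $Z_{ik}$. Hence $\widehat\beta_{t-1}$ and the $f_i$ are $\mathcal F$-measurable. Different users are independent, so given $\mathcal F$ the vectors $Z_{it}$ are independent, with the conditional laws of Lemma 5.

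Let $A_i$ be the gain of user $i$ at stage $t$, and put $u_i=\langle x_i,\beta^*\rangle-f_i$. Then

$$\mathbb E[\tilde y_i\mid\mathcal F]=f_i+A_i\tau\sin\frac{u_i+w_i}\tau.$$

It follows that

$$\tilde y_i-\langle x_i,\beta^*\rangle=\xi_i+\zeta_i+M_i(u_i),$$

where $\xi_i=\tilde y_i-\mathbb E[\tilde y_i\mid\mathcal F]$, $\ \zeta_i=A_i\tau\sin(w_i/\tau)$, and

$$M_i(u)=A_i\tau\Big(\sin\frac{u+w_i}\tau-\sin\frac{w_i}\tau\Big)-u.$$

*Control of $\xi$ and $\zeta$.* Given $\mathcal F$, the $\xi_i$ are independent and centered. Their sub-Gaussian norms are at most $C\nu$ by Lemma 5(i).

Each $\zeta_i$ is a function of the variables of user $i$ alone, so the $\zeta_i$ are independent. They are centered because $w_i$ is symmetric and, by Lemma 5(iii), independent of $A_i$. Also $|\zeta_i|\le2\tau\le2\nu$.

Apply Lemma 3 to $\xi$ conditionally on $\mathcal F$, and to $\zeta$ unconditionally. With probability at least $1-4e^{-H}$,

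$$\sup_{N(v)\le1}|\langle\xi+\zeta,Xv\rangle_n|\le C\nu\sqrt{\frac Hn}=\frac{C\rho}{a^3\theta}\sqrt{\frac{VH}n}\le\frac\rho{16}. \tag{9}$$

The last step uses (7) with $C_0$ large.

*Control of the nonlinear term.* Put $D_i=|A_i-1|+\min\{2,|w_i|/\tau\}$. Since $M_i'(u)=A_i\cos((u+w_i)/\tau)-1$, we have

$$M_i(0)=0,\qquad|M_i'(u)|\le\min\{3,\ D_i+|u|/\tau\}. \tag{10}$$

The $D_i$ are independent and lie in $[0,5]$. Lemma 5(iii), (2) and $\sigma/\tau\le a^2$ give $\mathbb ED_i^2\le(4a+2a)^2$.

Let $\bar h=h/\rho$, so that $\bar h\le\sqrt V$. Apply Lemma 3 to the variables $D_i^2-\mathbb ED_i^2$, with $\Phi(x)=\min\{x^2,\bar h^2\}/(2\bar h)$. For $C_0$ large, with probability at least $1-2e^{-H}$,

$$\sup_{N(v)\le1}\frac1n\sum_iD_i^2\min\{\langle x_i,v\rangle^2,\bar h^2\}\le36a^2+C\bar h\sqrt{H/n}\le49a^2. \tag{11}$$

This bound is uniform in $v$. We may therefore use it for the random vector $v=(\beta^*-\widehat\beta_{t-1})/(2\rho)$, which has $N(v)\le1$ by the induction hypothesis.

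Clipping gives $|u_i|\le\min\{2\rho|\langle x_i,v\rangle|,\,2B\}$. Split $|u_i|=u_i'+u_i''$, where

$$u_i'=\min\{|u_i|,2h\}\le2\rho\min\{|\langle x_i,v\rangle|,\bar h\},\qquad u_i''=(|u_i|-2h)_+.$$

If $h\ge B$, then $u''=0$. Otherwise $h\ge\kappa\rho$, and (D3) gives $\|u''\|_n\le2a\rho$. Integrating (10) shows that

$$|M_i(u_i)|\le(D_i+2a^2)u_i'+3u_i''.$$

Together with (11), this yields

$$\big\|(M_i(u_i))_{i\le n}\big\|_n\le2\rho(7a+2a^2+3a)\le\frac\rho{16}. \tag{12}$$

*The ISTA steps.* Bounds (9) and (12) and the Cauchy–Schwarz inequality give (6). The starting point satisfies $\|\widehat\beta_{t-1}-\beta^*\|_2\le2\rho/\sqrt\phi$. By Lemma 4, the result $\bar\beta$ of Step 3 obeys

$$F(\bar\beta)-F(\beta^*)\le\frac{2L\rho^2}{\phi K}\le\frac{\rho^2}8.$$

Lemma 6 gives $N(\bar\beta-\beta^*)\le\rho$. In particular $\|\bar\beta-\widehat\beta_{t-1}\|_2\le3\rho/\sqrt\phi$, so the projection is inactive and $\widehat\beta_t=\bar\beta$. This completes the induction. A union bound over (9) and (11) at all these stages gives the stated probability.

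Finally, Step 4 always ensures

$$\|\widehat\beta_T-\widehat\beta_t\|_2\le3\sum_{k>t}\rho_k/\sqrt\phi\le3\rho_t/\sqrt\phi.$$

The second bound in (8) follows. ∎

Tuning the widths to a known noise level gives the counterpart of (1).

**Corollary 8 (Known noise level).** *In the setting of Theorem 7, take $h_t=\max\{\sigma,\min(\kappa\rho_t,B)\}$, and let $T\ge0$ be the largest integer satisfying (7). With probability at least $1-6Te^{-H}$,*

$$\|\widehat\beta_T-\beta^*\|_2\le\frac{C\sigma}\varepsilon\sqrt{\frac H{\phi n}}+\min\Big\{\frac{2r}{\sqrt\phi}\exp\Big(-\frac{cn\varepsilon^2}{\kappa^2H}\Big),\ \frac{CB}\varepsilon\sqrt{\frac H{\phi n}}\Big\}. \tag{13}$$

*After $k\le TK$ iterations, the last completed stage has error at most $2^{-\lfloor k/K\rfloor}r/\sqrt\phi$.*

*Proof.* Put $m=n\varepsilon^2/(C_0H)$. By the maximality of $T$,

$$m<\sum_{t\le T+1}\frac{h_t^2}{\rho_t^2}\le\frac{4\sigma^2}{3\rho_{T+1}^2}+\min\Big\{\kappa^2(T+1),\ \frac{4B^2}{3\rho_{T+1}^2}\Big\}.$$

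One of the two terms exceeds $m/2$. If it is the first, then $\rho_T\le4\sigma/\sqrt m$. If it is the second, then $\rho_T\le\min\{2r\,2^{-m/(2\kappa^2)},\,4B/\sqrt m\}$. Now apply (8). ∎

With $H=\ell/\phi$, the leading term of (13) is

$$\frac{C\sigma}{\phi\,\varepsilon}\sqrt{\frac{s\log(ep/s)}n},$$

which contains none of $B$, $r$, $\kappa$ and $\delta$. Since $T\le n$, the choice $H=\ell/\phi+\log(6n/\eta)$ makes the failure probability at most $\eta$.

The second entry of the minimum covers designs with high leverage. If the no-clipping event behind (1) has probability above $1/2$, then $B\ge\|X\beta^*\|_\infty$ and $B\ge c\sigma$. For $p\ge n$ and under (D2), the order of (13) is therefore never worse than that of $E$ with $\phi_0=\phi$.

Other widths let one release serve several noise levels.

**Corollary 9 (Several noise levels).** *Let $X$ be $(\phi,\kappa)$-regular and $H\ge\ell/\phi$. Fix pairs $(\sigma_j,\alpha_j)$, $j\le J$, with $0<\alpha_j\le r$. Put $t_j=\lceil\log_2(4r/(\sqrt\phi\,\alpha_j))\rceil$ and $T=\max_jt_j$. Suppose that*

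$$n\varepsilon^2\ge CH\Big(\kappa^2T+\frac1\phi\sum_{j=1}^J\frac{\sigma_j^2}{\alpha_j^2}\Big).$$

*Then one choice of widths, with $B=\infty$, has the following property. For every $\beta^*\in\Theta$ and every $j$, noise of level $\sigma_j$ yields $\|\widehat\beta_T-\beta^*\|_2\le\alpha_j$ with probability at least $1-6Te^{-H}$.*

*Proof.* Take $h_t=\max\{\kappa\rho_t,\ \max_{j:t_j\ge t}\sigma_j\}$. These widths do not increase with $t$, and

$$V\le\kappa^2T+\frac43\sum_j\frac{\sigma_j^2}{\rho_{t_j}^2}.$$

We also have $\sqrt\phi\,\alpha_j/8\le\rho_{t_j}\le\sqrt\phi\,\alpha_j/4$. Thus (7) holds, and (8) with $t=t_j$ gives the claim. ∎

**Remark 1 (Ordinary RE).** Replace (D2) by the hypothesis used for (1): $\|Xv\|_n^2\ge\phi\|v\|_2^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$, where $S\supseteq\operatorname{supp}\beta^*$ and $|S|=s$. We still have $N(\beta^*)\le r$ and $\|v_S\|_1\le\sqrt{s/\phi}\,N(v)$, so Lemma 6 is unchanged. Lemma 3 holds for $H\ge s\log(2p)/\phi$, by bounding the width with the $\ell_1$ constraint alone.

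To replace (3), fix $v$. By (D1) and averaging over signs, some $z$ supported on $S$, with entries $\pm\|v\|_1/(3s)$, has $\|Xz\|_n\le\|z\|_2$. One of $v\pm z$ lies in the cone. Hence $\sqrt\phi\,\|v\|_2\le\|Xv\|_n+2\|z\|_2$, which gives $\|v\|_2\le\Gamma N(v)$ with $\Gamma=4/\phi$.

The proof of Theorem 7 now applies with $K=\lceil16L\Gamma^2\rceil$ and projection radius $3\Gamma\rho_t$. The bound on $N$ is the same, and the $\ell_2$ bounds are multiplied by $4/\sqrt\phi$.

### 3.2 Label Locally Differentially Private Search

Algorithm 1 pays the support cost $\ell$ at each scale. A global decoder needs to pay it only once.

---

**Algorithm 2: Label-LDP Search (One Bit Released Once)**

**Input:** $X,\varepsilon,s,r,\sigma,\kappa$, and a target $0<\rho\le r$. Set $\Omega=1/\max\{4\sigma,\kappa\rho\}$.

**Public seed:** independent $\omega_i\sim\mathrm{Unif}[0,\Omega]$ and $\vartheta_i\sim\mathrm{Unif}[0,2\pi]$.

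**Client side:** user $i$ releases $b_i\in\{-1,1\}$ with conditional mean $\theta\cos(\omega_iy_i+\vartheta_i)$.

**Server side:** for each set $S$ of $s$ coordinates, choose a maximal $(\rho/4)$-separated subset of $\{\beta\in\Theta:\operatorname{supp}\beta\subseteq S\}$ in the norm $\|X\cdot\|_n$. Let $\mathcal M$ be the union of these subsets.

**Output:** a maximizer $\widehat\beta$ over $\mathcal M$ of

$$W(\beta)=\sum_ib_i\cos(\omega_i\langle x_i,\beta\rangle+\vartheta_i).$$

---

Privacy again follows from Proposition 1.

#### 3.2.1 Main Upper Bound

Random frequencies prevent distant parameters from producing the same phases. The next lemma quantifies this.

**Lemma 10 (Separation of the score).** *Let $X$ be $(\phi,\kappa)$-regular, and let the noise have level $\sigma$. For $\beta,\beta^*\in\Theta$, put $u=X(\beta-\beta^*)$ and $D(\beta)=n^{-1}\sum_i\mathbb E[1-\cos(\omega_iu_i)]$. Then*

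$$\tfrac18\min\{\Omega^2\|u\|_n^2,\ \kappa^{-2}\}\le D(\beta)\le\tfrac16\Omega^2\|u\|_n^2.$$

*The difference $W(\beta^*)-W(\beta)$ has mean between $\theta nD(\beta)/4$ and $\theta nD(\beta)/2$, and variance at most $nD(\beta)$.*

*Proof.* We have $\mathbb E\cos(\omega_iu_i)=\sin(\Omega u_i)/(\Omega u_i)$, and

$$\tfrac17\min\{x^2,1\}\le1-\frac{\sin x}x\le\tfrac16x^2.$$

This gives the upper bound on $D$. For the lower bound, assume $R=\|u\|_n>0$ and put $R'=\min\{R,1/(\kappa\Omega)\}$. By (3) and (D3), $\|\min\{|u|,\kappa R\}\|_n\ge(1-a)R$. Moreover,

$$\min\{\Omega|u_i|,1\}\ge\frac{\Omega R'}R\min\{|u_i|,\kappa R\}.$$

Hence $D(\beta)\ge(1-a)^2(\Omega R')^2/7\ge(\Omega R')^2/8$.

Let $c_i(\omega)=\mathbb E\cos(\omega w_i)$. For $0\le\omega\le\Omega$, (2) gives $0\le1-c_i(\omega)\le2\sigma\omega\le1/2$. Averaging over $\vartheta_i$ and using the symmetry of $w_i$,

$$\mathbb E\big[b_i\cos(\omega_i\langle x_i,\beta\rangle+\vartheta_i)\mid\omega_i\big]=\tfrac\theta2c_i(\omega_i)\cos(\omega_iu_i).$$

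This proves the bounds on the mean. The summands of $W(\beta^*)-W(\beta)$ are independent, and the $i$th has second moment $\mathbb E[1-\cos(\omega_iu_i)]$. This proves the variance bound. ∎

**Theorem 11 (High-probability $\ell_2$ error for Algorithm 2).** *Let $X$ be $(\phi,\kappa)$-regular, let $\beta^*\in\Theta$, and let the noise have level $\sigma$. Suppose that $0<\eta<1$ and*

$$n\varepsilon^2\ge C\Big[\Big(\kappa^2+\frac{\sigma^2}{\rho^2}\Big)\Big(\ell+\log\frac1\eta\Big)+\kappa^2s\log\frac r\rho\Big]. \tag{14}$$

*Then, with probability at least $1-\eta$,*

$$\sqrt\phi\,\|\widehat\beta-\beta^*\|_2\le\|X(\widehat\beta-\beta^*)\|_n\le\rho.$$

*Proof.* Distances in this proof are measured in $\|X\cdot\|_n$. Choose $\beta^\circ\in\mathcal M$ within $\rho/4$ of $\beta^*$, and let $\beta\in\mathcal M$ be farther than $\rho$ from $\beta^*$. Since $\Omega\rho\le1/\kappa$, Lemma 10 gives

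$$D(\beta)\ge\Omega^2\rho^2/8\ge4D(\beta^\circ).$$

Thus $W(\beta^\circ)-W(\beta)$ has mean at least $\theta nD(\beta)/8$ and variance at most $3nD(\beta)$. Its summands are independent and bounded by $2$ in absolute value. Bernstein's inequality gives

$$\Pr\{W(\beta)\ge W(\beta^\circ)\}\le\exp\{-cn\varepsilon^2D(\beta)\}.$$

For $k\ge0$, consider the points of $\mathcal M$ whose distance from $\beta^*$ lies in $(2^k\rho,2^{k+1}\rho]$. This shell is empty unless $k\le1+\log_2(r/\rho)$. A volume comparison on each support bounds its size by

$$\binom ps(1+2^{k+4})^s\le e^{5\ell+ks}.$$

On this shell, $D(\beta)\ge\frac18\min\{4^k\Omega^2\rho^2,\kappa^{-2}\}$. Since $(\Omega\rho)^{-2}=\max\{16\sigma^2/\rho^2,\kappa^2\}$, condition (14) ensures

$$cn\varepsilon^2D(\beta)\ge5\ell+ks+(k+1)+\log(1/\eta).$$

The probability that any point in any shell scores at least $W(\beta^\circ)$ is therefore at most $\eta\sum_{k\ge0}e^{-k-1}\le\eta$. The $\ell_2$ bound follows from (3). ∎

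## 4 Lower Bounds

In this section the noise is Gaussian, $p\ge1024s$, and $X$ is any design satisfying (D1). An estimator has *accuracy $\alpha$ at noise $\sigma$* if, under $w\sim\mathcal N(0,\sigma^2I_n)$,

$$\Pr(\|\widehat\beta-\beta^*\|_2\le\alpha)\ge3/4\quad\text{for every }\beta^*\in\Theta.$$

### 4.1 Known Noise Level

We start with a standard packing, with signs chosen to suit the design.

**Lemma 12 (Sparse packing).** *There are $s$-sparse vectors $v_1,\dots,v_M$, with $M\ge16$ and $\log M\ge\ell/4$, such that $\|Xv_m\|_n\le1$ and $\|v_m-v_{m'}\|_2\ge1$ for $m\ne m'$.*

*Proof.* A uniformly random $s$-set meets a given $s$-set in at least $s/2$ points with probability at most $2^s(s/p)^{s/2}$. Greedy selection gives $M\ge(p/(4s))^{s/2}$ sets whose pairwise intersections are smaller than $s/2$. The bounds on $M$ follow from $p\ge1024s$.

Place entries $\pm s^{-1/2}$ on each set. The separation holds for any signs. Under random signs, (D1) gives $\mathbb E\|Xv_m\|_n^2\le1$, so suitable signs exist. ∎

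**Theorem 13 (Lower bound for interactive protocols).** *Let $X$ have $n_0\ge1$ nonzero rows, and let $\sigma\ge0$ and $0<\alpha\le r/48$. If a sequentially interactive $\varepsilon$-label-LDP protocol has accuracy $\alpha$ at noise $\sigma$, then*

$$n\varepsilon^2\ge c\Big[\frac{\sigma^2}{\alpha^2}\,\ell+\frac n{n_0}\Big(\ell+s\log\frac r\alpha\Big)\Big].$$

*Proof.* Let $P_\beta$ be the law of the seed and the reports. The labels are independent, so the chain rule and Proposition 2(i) give

$$\mathrm{KL}(P_\beta\|P_0)\le C\varepsilon^2\min\{n_0,\ n\|X\beta\|_n^2/\sigma^2\}.$$

The second entry is omitted when $\sigma=0$. The points $3\alpha v_m$ belong to $\Theta$ and are $3\alpha$-separated. Proposition 2(ii) yields both $n\varepsilon^2\ge c\sigma^2\ell/\alpha^2$ and $n_0\varepsilon^2\ge c\ell$.

Next restrict to the first $s$ coordinates. The corresponding block of $X^\top X/n$ has trace at most $s$, and hence determinant at most one. This section of $\Theta$ therefore has at least the volume of a Euclidean ball of radius $r$. It contains a $3\alpha$-separated set of size at least $(r/(3\alpha))^s\ge16$. Proposition 2(ii) now gives $n_0\varepsilon^2\ge cs\log(r/\alpha)$. Combining the three bounds proves the theorem. ∎

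**Remark 2 (The Gaussian release is suboptimal).** Consider clipped labels with added noise of variance $\sigma_{\rm dp}^2=8B^2\log(1.25/\delta)/\varepsilon^2$, as used for (1). Clipping is 1-Lipschitz, so conditioning on $w$ gives $\mathrm{KL}(P_\beta\|P_0)\le n\|X\beta\|_n^2/(2\sigma_{\rm dp}^2)$. By the same packing, every estimator based on this release needs

$$n\varepsilon^2\ge c\,(B/\alpha)^2\,\ell\log(1.25/\delta)$$

to have accuracy $\alpha\le r/3$. A sharper analysis of that release could not have produced (13).

### 4.2 Unknown Noise Level

A bounded function cannot oscillate strongly at many scales at once. The next lemma is a form of the classical Carleson measure estimate (Fefferman and Stein, 1972), and we include its proof. A related cost of unknown variance appears in communication-constrained mean estimation (Cai and Wei, 2022).

In this subsection, $\sigma_1,\dots,\sigma_J$ are positive, $\sigma_1\le r$, and $\sigma_{j+1}\le\sigma_j/2$.

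**Lemma 14 (Total oscillation across scales).** *Let $f:\mathbb R\to[-1,1]$ be measurable, and let $f_j$ be its convolution with the $\mathcal N(0,\sigma_j^2)$ density. For any nonzero numbers $d_1,\dots,d_J$,*

$$\sum_j\frac{\sigma_j^2}{d_j^2}\cdot\frac1r\int_{-r/2}^{r/2}\big(f_j(t+d_j)-f_j(t)\big)^2\,dt\le C.$$

*Proof.* A term with $|d_j|>r/2$ is at most $16\sigma_j^2/r^2$, and these terms have a bounded sum. By Cauchy–Schwarz, any other term is at most $(\sigma_j^2/r)\int_{-r}^r(f_j')^2$.

Split $f=f^{\rm in}+f^{\rm out}$, where $f^{\rm in}=f\mathbf 1_{[-2r,2r]}$. The geometric spacing of the $\sigma_j$ gives $\sum_j\sigma_j^2\omega^2e^{-\sigma_j^2\omega^2}\le C$ for every $\omega$. By Plancherel's identity,

$$\sum_j\sigma_j^2\int_{\mathbb R}\big((f_j^{\rm in})'\big)^2\le C\int_{\mathbb R}(f^{\rm in})^2\le Cr.$$

For $|t|\le r$, integrating the absolute derivative of the Gaussian density outside $[-r,r]$ gives

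$$\sigma_j|(f_j^{\rm out})'(t)|\le e^{-r^2/(2\sigma_j^2)}\le\sigma_j/r.$$

The squares of these bounds also have a bounded sum. ∎

**Theorem 15 (One-shot costs add across noise levels).** *Let $s\ge2$, and suppose the first column of $X$ has entries $\pm1$, as an intercept does. Let $0<\alpha_j\le r/6$. Suppose that a single one-shot $\varepsilon$-label-LDP release admits, for each $j$, an estimator with accuracy $\alpha_j$ at noise $\sigma_j$. Then*

$$n\varepsilon^2\ge c\,\ell\sum_{j=1}^J\frac{\sigma_j^2}{\alpha_j^2}.$$

*Proof.* Apply Lemma 12 to the last $p-1$ columns with sparsity $s-1$. This gives vectors $v_m$ with first coordinate zero and $\log M\ge\ell/8$. Put $v_0=0$.

For $|t|\le r/2$, let $P_{j,t,m}$ be the law of the seed and the reports under noise $\sigma_j$ and parameter

$$(t,0,\dots,0)+3\alpha_jv_m\in\Theta.$$

For every $j$ and $t$, Proposition 2(ii) gives

$$\frac\ell{16}\le\frac1M\sum_{m=1}^M\mathrm{KL}(P_{j,t,m}\|P_{j,t,0}). \tag{15}$$

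Given the seed, the reports are independent. The conditional divergence is thus a sum of user terms $I_{i,j,t,m}$.

Fix the seed and a user $i$. By privacy, the density of $Q_i(\cdot\mid y)$ relative to $Q_i(\cdot\mid0)$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Write its value at the report $z$ as $1+2\varepsilon f_z(y)$, where $|f_z|\le1$. Put $d_j=3\alpha_j\langle x_i,v_m\rangle$. Bounding KL by the $\chi^2$ divergence gives

$$I_{i,j,t,m}\le C\varepsilon^2\int\big(f_{z,j}(x_{i1}t+d_j)-f_{z,j}(x_{i1}t)\big)^2\,Q_i(dz\mid0).$$

The function $f_z$ is the same for all $j$ and $t$. Since $x_{i1}=\pm1$, Lemma 14 yields

$$\sum_j\frac{\sigma_j^2}{\alpha_j^2}\cdot\frac1r\int_{-r/2}^{r/2}I_{i,j,t,m}\,dt\le C\varepsilon^2\langle x_i,v_m\rangle^2.$$

This also holds when $\langle x_i,v_m\rangle=0$, since both sides then vanish.

Sum over $i$, and average over the seed and over $m$. The right side becomes at most $Cn\varepsilon^2$. By (15), the left side becomes at least $(\ell/16)\sum_j\sigma_j^2/\alpha_j^2$. ∎

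## 5 Standard Designs and Minimax Rates

We now check that the usual random designs are regular, with a leverage parameter that does not grow with $n$, $p$ or $s$.

**Proposition 16 (Sub-Gaussian designs).** *Let $x_i=\Sigma^{1/2}z_i$, where the $z_i$ are independent, $\mathbb Ez_iz_i^\top=I_p$ and $\|z_i\|_{\psi_2}\le\Lambda$. Assume $\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge4\phi$. There are constants $\kappa$ and $C_1$, depending only on $\Lambda$, such that if $n\ge C_1\ell/\phi$, then (D2) and (D3) hold with probability at least $1-4e^{-n/\kappa^2}$. On the same event, (D1) holds if all $\Sigma_{jj}\le1/4$ or if all $|x_{ij}|\le1$.*

*Proof.* Let

$$\mathcal T=\{v:\ \|\Sigma^{1/2}v\|_2\le2,\ \|v\|_1\le4\sqrt{s/\phi}\}.$$

On this set $\|v\|_2\le\phi^{-1/2}$. By (4), the Gaussian width of $\Sigma^{1/2}\mathcal T$ is at most $7\sqrt{\ell/\phi}$. For a fixed set $I$ of rows, the matrix deviation inequality (Liaw et al., 2017) states that, with probability at least $1-2e^{-u^2}$,

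$$\sup_{v\in\mathcal T}\Big|\|X_Iv\|_2-\sqrt{|I|}\,\|\Sigma^{1/2}v\|_2\Big|\le C\Lambda^2\big(7\sqrt{\ell/\phi}+2u\big)=:\Delta.$$

Take $u^2=2n\kappa^{-2}\log(e\kappa^2)$. Apply the inequality to the full design and to all sets of $\lfloor n/\kappa^2\rfloor$ rows, of which there are at most $e^{u^2/2}$. The total failure probability is at most $4e^{-n/\kappa^2}$. Choose $\kappa$, and then $C_1$, so that $2/\kappa+\Delta/\sqrt n\le a$.

On this event, every $v\in\mathcal T$ with $\|\Sigma^{1/2}v\|_2=2$ has $\|Xv\|_n>1$. A nonzero vector in the cone of (D2) can be rescaled to such a $v$, which proves (D2). Rescaling also shows that $\{N\le1\}\subseteq\mathcal T$.

If $N(v)\le1$, at most $\lfloor n/\kappa^2\rfloor$ entries of $Xv$ exceed $\kappa$ in absolute value. Their Euclidean norm is at most $2\sqrt n/\kappa+\Delta\le a\sqrt n$, which proves (D3). The claim about (D1) is immediate for bounded entries. Otherwise it follows because $\mathcal T$ contains the coordinate vectors. ∎

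Theorem 11, with $\rho=\sqrt\phi\,\alpha$ and $\eta=1/4$, combines with Theorem 13 as follows.

**Corollary 17 (Minimax sample complexity).** *Let $X$ be any $(\phi,\kappa)$-regular design. Let $p\ge1024s$, $\sigma\ge0$ and $0<\alpha\le r/48$, and set*

$$\Psi=\Big(1+\frac{\sigma^2}{\alpha^2}\Big)s\log\frac{ep}s+s\log\frac r\alpha.$$

*There is a constant $C_{\phi,\kappa}$, depending only on $\phi$ and $\kappa$, such that a one-shot, one-bit protocol has accuracy $\alpha$ at noise $\sigma$ whenever $n\varepsilon^2\ge C_{\phi,\kappa}\Psi$. If $n\varepsilon^2<c\Psi$, no sequentially interactive $\varepsilon$-label-LDP protocol has this accuracy.*

We record three further consequences. In the first two, $\phi$ and $\kappa$ are constants and $\log T\lesssim\ell$, so that we may take $H\asymp\ell$.

- **Optimality of ISTA.** By Corollary 9 with $J=1$, Algorithm 1 attains the order $\Psi$ whenever $\log(r/\alpha)\lesssim1+\sigma^2/\alpha^2$. In every case it is within a factor of order $\min\{\log(ep/s),\log(r/\alpha)\}$.
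- **Adaptation.** In the setting of Theorem 15, require accuracy $\gamma\sigma_j$ at each $\sigma_j=2^{1-j}r$, $j\le J$, where $\gamma\le1/6$. Corollary 9 and Theorem 15 show that $n\varepsilon^2\asymp J\ell/\gamma^2$ is necessary and sufficient for one-shot protocols. For this task, Algorithm 1 is optimal at every $J$ and $\gamma$.
- **Leverage.** Take a $(\phi,\kappa_0)$-regular design with $n_0$ rows, where $\phi$ and $\kappa_0$ are constants. Multiply it by $\sqrt{n/n_0}$ and append $n-n_0$ zero rows. The result is regular with $\kappa=\kappa_0\sqrt{n/n_0}$. By Theorem 13, neither factor $\kappa^2$ in (14) can be improved in general.

## 6 Conclusion

One-shot label privacy does not force the error of sparse regression to scale with the labels. A single private bit can carry all the residual information that a multistage Lasso solver will later need. On regular designs, ISTA then converges geometrically to the nonprivate rate with $n$ replaced by $n\varepsilon^2$, up to an exponentially small remainder. The signal size enters the minimax sample complexity only through the additive term $s\log(r/\alpha)$.

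### 6.1 Limitations and future work

The results are theoretical. The universal constants are large and have not been optimized, and we report no experiments. The algorithms need valid bounds on $s$, $r$, $\phi$ and $\kappa$, and the analysis requires symmetric noise and $\varepsilon\le1$. The lower bounds in Theorems 13 and 15 concern pure privacy and do not address the dependence on $\phi$. We do not know whether a polynomial-time one-shot protocol attains $\Psi$ in the nearly noiseless regime. The record-level local model and the central model, which Zhang and Pun (2026) also study, are not treated here.

## References

Agarwal A, Negahban S, Wainwright MJ (2012) Fast global convergence of gradient methods for high-dimensional statistical recovery. Annals of Statistics 40(5):2452–2482

Andrews DF (1974) A robust method for multiple linear regression. Technometrics 16(4):523–531

Baraniuk R, Foucart S, Needell D, et al (2017) Exponential decay of reconstruction error from binary measurements of sparse signals. IEEE Transactions on Information Theory 63(6):3368–3385

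Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences 2(1):183–202

Bellec PC, Lecué G, Tsybakov AB (2018) Slope meets Lasso: Improved oracle bounds and optimality. Annals of Statistics 46(6B):3603–3642

Bickel PJ, Ritov Y, Tsybakov AB (2009) Simultaneous analysis of Lasso and Dantzig selector. Annals of Statistics 37(4):1705–1732

Boufounos PT (2011) Hierarchical distributed scalar quantization. In: Sampling Theory and Applications (SampTA)

Boufounos PT (2012) Universal rate-efficient scalar quantization. IEEE Transactions on Information Theory 58(3):1861–1872

Cai TT, Wei H (2022) Distributed adaptive Gaussian mean estimation with unknown variance: Interactive protocol helps adaptation. Annals of Statistics 50(4):1992–2020

Cai TT, Wei H (2024) Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms. Journal of Machine Learning Research 25

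Chua L, Ghazi B, Kumar R, et al (2026) Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200

Duchi JC, Jordan MI, Wainwright MJ (2013) Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203

Duchi JC, Jordan MI, Wainwright MJ (2018) Minimax optimal procedures for locally private estimation. Journal of the American Statistical Association 113(521):182–201

Fefferman C, Stein EM (1972) $H^p$ spaces of several variables. Acta Mathematica 129:137–193

Ghazi B, Kamath P, Kumar R, et al (2023) Regression with label differential privacy. In: International Conference on Learning Representations. arXiv:2212.06074

Joseph M, Kulkarni J, Mao J, Wu ZS (2019) Locally private Gaussian estimation. In: Advances in Neural Information Processing Systems

Lau I, Scarlett J (2026) Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff. arXiv:2609.08564

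Liaw C, Mehrabian A, Plan Y, Vershynin R (2017) A simple tool for bounding the deviation of random matrices on geometric sets. In: Geometric Aspects of Functional Analysis. Springer, pp 277–299

Miao Y (2026) Universal refinement without interaction: Order-optimal 1-bit mean estimation. arXiv:2607.24358

Rahimi A, Recht B (2007) Random features for large-scale kernel machines. In: Advances in Neural Information Processing Systems

Tibshirani R (1996) Regression shrinkage and selection via the Lasso. Journal of the Royal Statistical Society, Series B 58(1):267–288

Vershynin R (2018) High-Dimensional Probability. Cambridge University Press

Wang D, Xu J (2021) On sparse linear regression in the local differential privacy model. IEEE Transactions on Information Theory 67(2):1182–1200

Warner SL (1965) Randomized response: A survey technique for eliminating evasive answer bias. Journal of the American Statistical Association 60(309):63–69

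Xiao L, Zhang T (2013) A proximal-gradient homotopy method for the sparse least-squares problem. SIAM Journal on Optimization 23(2):1062–1091

Zhang J, Pun CS (2026) Differentially private Lasso: An ISTA framework with finite-iteration guarantees. Statistics and Computing. https://doi.org/10.1007/s11222-026-11001-9. Theorem numbering follows the preprint, https://doi.org/10.21203/rs.3.rs-9153407/v1

Zhao P, Ma C, Shen L, et al (2025) On theoretical limits of learning with label differential privacy. arXiv:2502.14309

Zhu L, Ding M, Aggarwal V, et al (2024) Improved analysis of sparse linear regression in local differential privacy model. In: International Conference on Learning Representations. arXiv:2310.07367
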